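# The Precision-Recall Limit of Hashing via a Direct Product Theorem for Correlated Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A hash code is efficient if its $k$ bits are unbiased and independent. Sohn, Kim, and Kim observed that the precision and recall of such a code are both governed by the probability that a similar pair falls within a given Hamming radius. They maximized the sum of this probability over all radii among linear projections. We determine the asymptotic limit of precision and recall over all efficient codes, with no restriction on the hash function. Let the features come from a finite or Gaussian source, and let $\theta$ be the least error probability of one unbiased bit. We prove that every efficient code has recall at most $2e^{-ck}$ at radius $(\theta-\delta)k$, where $c>0$ does not depend on the dimension. Hence $k$ bits can serve $2^{(1-h(\theta)+o(1))k}$ items and no more, where $h$ is the binary entropy. For Gaussian data, this is an exponential strong converse to Borell's noise stability inequality. The same method gives a direct product theorem for non-interactive simulation: generating $k$ copies of a target law takes either no communication or $\Omega(k)$ bits.

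## Introduction

Hashing answers a nearest neighbor query by returning the items whose binary codes lie within a Hamming radius of the query code. Since spectral hashing (Weiss, Torralba, and Fergus 2008), a common design rule has been to make the code efficient. Sohn, Kim, and Kim (2016) asked which efficient code has the best precision and recall. They replaced the precision-recall curve by the mean Hamming distance of similar pairs, restricted the hash function to linear projections, and obtained uncorrelated component analysis (UCA) hashing.

This leaves open whether either simplification loses anything. A nonlinear code could have a worse mean and still bring a constant fraction of the similar pairs much closer together. It would then retrieve those pairs with exponentially fewer false positives. Two types of earlier bounds bear on this possibility, and neither excludes it.

**Single-bit bounds:** For Gaussian pairs of correlation $\rho$, the inequality of Borell (1985) implies that every unbiased bit has error probability at least $\theta=\arccos(\rho)/\pi$. For finite sources, the analogous quantity is studied in non-interactive simulation (Witsenhausen 1975; Ghazi, Kamath, and Sudan 2016; Wang 2026). These results control the mean distance. At radius $(\theta-\delta)k$ they bound recall only by $1-\Omega(\delta)$, because the errors of independent bits need not be independent.

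**Hypercontractive bounds:** Hypercontractivity gives exponential bounds for locality sensitive hashing (O'Donnell, Wu, and Zhou 2014) and for agreement on random strings (Bogdanov and Mossel 2011; Guruswami and Radhakrishnan 2016). However, it holds equally for $\rho$-correlated bits, so it cannot exclude radii above $(1-\rho)k/2$. At $\rho=0.9$ this is $0.05k$, whereas $\theta k\approx0.144k$.

In this paper, we close this gap for every finite or Gaussian source. We condition on the event that a similar pair is retrieved, and show that single-bit bounds survive the conditioning. First, we place the conditioned law on all edges of a bipartite graph at a constant-factor cost in relative entropy (**Step 1**). Next, we choose a graph whose labelings all obey the single-bit bounds (**Step 2**). We then remove a positivity assumption (**Step 3**) and combine the pieces (**Step 4**).

## Formulation

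### Problem Formulation

A *source* $P$ is either a law on a finite set $\mathcal X\times\mathcal Y$, or the law $G_\rho$ of two standard normal variables with correlation $\rho\in[0,1)$. Letters of marginal probability zero are discarded. A database item and a similar query form a pair $(X,Y)\sim P^d$, where $d$ is arbitrary. Their codes are
$$Z=\Phi(X)\in\{\pm1\}^k,\qquad W=\Psi(Y)\in\{\pm1\}^k. \tag{1}$$
The measurable maps $\Phi,\Psi$ may differ and may use independent private coins. We call the code *efficient* if $Z$ is uniform. Nothing is required of $W$.

A law on a finite product set is *simulable* if it is a limit of laws of pairs $(f(X),g(Y))$, again with arbitrary $d$ and private coins. We write $\mathcal S(P)$ for the simulable laws. On fixed alphabets this set is closed, and we do not assume it is convex.

We write $S(\varphi)$ for the mean of $\varphi$ under $S$. Relative entropy $D$ and mutual information $I$ are in nats, and $h$ is in bits. A finite law or channel is *positive* if all its entries are positive.

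### Formulation of Precision and Recall

Let $Z^*$ be an independent copy of $Z$. The recall and the retrieval rate at radius $\gamma$ are
$$\mathrm{recall}(\gamma)=\Pr[d_H(Z,W)\le\gamma],\qquad \mathrm{RR}(\gamma)=\Pr[d_H(Z,Z^*)\le\gamma]. \tag{2}$$
For an efficient code, any query retrieves an unrelated item with probability $\mathrm{RR}(\gamma)=2^{-k}\sum_{j\le\gamma}\binom kj$. With one similar item and $N$ unrelated items, the precision is therefore
$$\mathrm{precision}(\gamma)=\frac{\mathrm{recall}(\gamma)}{\mathrm{recall}(\gamma)+N\cdot\mathrm{RR}(\gamma)}. \tag{3}$$

### Setting the Threshold

Let $\theta=\theta(P)$ be the infimum of $\Pr[f(X)\ne g(Y)]$ over all $d$ and all $\pm1$-valued $f,g$ with $f(X)$ unbiased. A private coin can balance a bit of mean $u$ by changing it with probability $|u|/2$. Hence every simulable law $S$ of two signs $(a,b)$ satisfies
$$S(ab)\le1-2\theta+|S(a)|. \tag{4}$$
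The infimum of the mean Hamming distance over efficient codes is $\theta k$. Our main theorem shows that recall vanishes below this mean.

**Theorem 1.** *For every source $P$ and $\delta\in(0,1)$, there is $c>0$ such that the following hold for all $d,k,\Phi,\Psi$.*

*(a) $\mathrm{recall}((\theta-\delta)k)\le2\,\mathrm{RR}((\tfrac12-c)k)^{c}$.*

*(b) If the code is efficient, then $\mathrm{recall}((\theta-\delta)k)\le2e^{-ck}$. If the bits of $Z$ are only unbiased and uncorrelated, this recall is $O(k^{-c})$.*

*(c) Let $(Z,W)$ instead have any law $\Gamma$ with $Z$ uniform. For every $R\in\mathcal S(P)$ on the same alphabets, $\mathrm{recall}((\theta-\delta)k)\le(D(\Gamma\|R)+1)/(ck)$.*

Part (c) covers data that follow the model only approximately. Part (b) determines how large a database $k$ bits can serve.

**Theorem 2.** *Let $N=\lceil2^{\alpha k}\rceil$ with $\alpha>0$. If $\alpha<1-h(\theta)$, then in large enough dimension there are efficient codes and radii for which precision and recall both tend to $1$. If $\alpha>1-h(\theta)$, then $\min(\mathrm{precision},\mathrm{recall})\le e^{-\Omega(k)}$, uniformly over dimensions, efficient codes and radii.*

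The method also applies beyond binary outputs and Hamming distance. If a target law $T$ is simulable, then so is $T^k$, by using fresh samples for each copy. Otherwise $T^k$ requires linear communication.

**Theorem 3.** *Let $P$ be a source and let $T\notin\mathcal S(P)$ be a finite law. There is $c>0$ with the following property. Suppose two parties hold the two halves of any number of samples from $P$, use private coins, and exchange at most $b$ bits interactively. Then their output law $O$ satisfies*
$$d_{TV}(O,T^k)\ge1-2^{b+1}e^{-ck}. \tag{5}$$

## Proposed Method

All three theorems follow from a transfer principle. A law $Q$ that is close to a simulable law behaves, on small output alphabets, like a mixture of simulable laws. The fluctuations of the mixture are visible in two weakly dependent samples of $Q$.

**Theorem 4.** *Fix a source $P$, finite sets $\mathcal A,\mathcal B$, and $\delta\in(0,1)$. There is $C\ge1$ with the following property. Let $R\in\mathcal S(P)$ be a law on any finite set $\mathcal Z\times\mathcal W$, and let $Q\ll R$. Then there are jointly distributed pairs $\omega=(Z,W)$ and $\omega'=(Z',W')$, each of law $Q$, with*
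$$I(\omega;\omega')\le C\,D(Q\|R)+1. \tag{6}$$
*Moreover, for all $f:\mathcal Z\to\mathcal A$ and $g:\mathcal W\to\mathcal B$, there is a random law $S\in\mathcal S(P)$ on $\mathcal A\times\mathcal B$ such that*
$$|E\,S(\varphi)-E\,\varphi(\omega)|\le\delta,\qquad E[S(\varphi)^2]\le E[\varphi(\omega)\varphi(\omega')]+\delta \tag{7}$$
*for every $\varphi:\mathcal A\times\mathcal B\to[-1,1]$. Here $\varphi(\omega)$ means $\varphi(f(Z),g(W))$.*

The constant $C$ does not depend on $\mathcal Z,\mathcal W$, and the coupling does not depend on $f,g$. We can therefore apply (7) to all $k$ bits of a code at once.

### Step 1: Extending a Law to a Graph

We begin with a conditional, entropic form of reverse hypercontractivity (compare Mossel, Oleszkiewicz, and Sen 2013; Liu et al. 2018).

**Lemma 5.** *Let $\mu,\nu$ be positive laws of a finite triple $(U,V,\Xi)$ with the same $(U,\Xi)$ marginal and the same $(V,\Xi)$ marginal. There is $C$ such that, for every $d$ and every law $\Lambda$ of $d$ such triples, some law $\Lambda'$ has the same $(U,\Xi)$ and $(V,\Xi)$ marginals as $\Lambda$ and satisfies $D(\Lambda'\|\nu^d)\le C\,D(\Lambda\|\mu^d)$.*

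*Proof.* Let $\pi$ be a law of two variables, with marginals $\pi_1,\pi_2$ and all entries at least $\eta>0$. We claim that any two laws $a,b$ have a coupling $\pi'$ with
$$D(\pi'\|\pi)\le4\eta^{-3}\big(D(a\|\pi_1)+D(b\|\pi_2)\big). \tag{8}$$
Put $t=\|a-\pi_1\|_1+\|b-\pi_2\|_1$. Pinsker's inequality gives $t^2\le4(D(a\|\pi_1)+D(b\|\pi_2))$. If $t\le\eta$, take $\pi'=\pi+a\otimes b-\pi_1\otimes\pi_2$. This is nonnegative, and $D(\pi'\|\pi)\le\chi^2(\pi'\|\pi)\le t^2/\eta$. If $t>\eta$, take $\pi'=a\otimes b$, so that $D(\pi'\|\pi)\le\ln(1/\eta)\le t^2/\eta^3$. This proves (8).

Now let $\eta$ be the least entry of $\nu$. Draw the whole vector $\Xi$ from $\Lambda$. For $j=1,\dots,d$, draw $(U_j,V_j)$ from the coupling (8) of $\Lambda(U_j\mid U_{<j},\Xi)$ and $\Lambda(V_j\mid V_{<j},\Xi)$, with $\pi=\nu(\cdot,\cdot\mid\Xi_j)$. The resulting law $\Lambda'$ has the required marginals. By the chain rule,
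$$D(\Lambda'\|\nu^d)\le D(\Lambda_\Xi\|\nu_\Xi^d)+4\eta^{-3}\big(D(\Lambda_{U\Xi}\|\nu_{U\Xi}^d)+D(\Lambda_{V\Xi}\|\nu_{V\Xi}^d)\big).$$
On the right we may replace $\nu$ by $\mu$. Each of the three divergences is then at most $D(\Lambda\|\mu^d)$. □

**Theorem 6.** *Let $H$ be a finite bipartite graph without isolated vertices. Let $\mu$ be a positive law of finite-valued variables indexed by its vertices, under which every edge has the same law $\tilde P$. There is $C$ such that, for every $d$ and every law $\tilde Q$ on the sample space of $\tilde P^d$, some law $\Lambda$ has all edge marginals equal to $\tilde Q$ and satisfies*
$$D(\Lambda\|\mu^d)\le C\,D(\tilde Q\|\tilde P^d). \tag{9}$$

*Proof.* We first treat one special law $\mu_0$, using conditionally independent copies as in Szegedy (2014) and Hązła, Holenstein, and Rao (2016). Let $H$ have $a$ left and $b$ right vertices. Draw $V_*$ from the second marginal of $\tilde Q$. Draw the left values independently from $\tilde Q(\cdot\mid V_*)$. Then draw the right values independently from the posterior of $V_*$ given all the left values.

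Call the law of the vertex values $\Lambda_0$. All its edge marginals are $\tilde Q$. The same construction turns $\tilde P$ into a positive law $\mu_0$ and turns $\tilde P^d$ into $\mu_0^d$. Two applications of the chain rule give $D(\Lambda_0\|\mu_0^d)\le ab\,D(\tilde Q\|\tilde P^d)$.

We now move from $\mu_0$ to $\mu$. Regard $\sigma=\mu-\mu_0$ as a function of the vertex values, and let $A_v$ average uniformly over the value at $v$. Summing over sets $I$ of vertices, we have
$$\sigma=\sum_I\sigma_I,\qquad\sigma_I=\prod_{v\in I}(1-A_v)\prod_{v\notin I}A_v\,\sigma. \tag{10}$$
All edge marginals of $\sigma$ vanish, so $\sigma_I=0$ whenever $I$ is contained in an edge. Any other $I$ contains two nonadjacent vertices $u,v$, and $A_u\sigma_I=A_v\sigma_I=0$. Adding a multiple of this $\sigma_I$ thus preserves both the marginal omitting $u$ and the marginal omitting $v$.

Starting from $\mu_0$, add the terms $\sigma_I/t$ one at a time, and repeat for $t$ rounds. The walk ends at $\mu$ and stays within $O(1/t)$ of the segment $[\mu_0,\mu]$. For large $t$, it consists of positive laws.

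At each step apply Lemma 5, with $U,V$ the values at $u,v$ and $\Xi$ all other values. No edge contains both $u$ and $v$, so the edge marginals remain $\tilde Q$. The number of steps and their constants depend only on $H$ and $\mu$. □

### Step 2: Choosing the Graph

We need a graph whose edges can carry a noisy copy of the source, but whose labelings produce only nearly simulable laws. We sample it from the source, in the spirit of Feige and Schechtman (2002), and then correct the marginals exactly.

**Lemma 7.** *Let $P$ be finite, and let $\tilde P$ arise by passing its two components through positive finite channels $\kappa,\kappa'$. Fix finite sets $\mathcal A,\mathcal B$, an integer $r\ge2$, and $\eta\in(0,1)$. There are a bipartite graph $H$ without isolated vertices, a partition of its edges into blocks of $r$ vertex-disjoint edges, and a positive law $\mu$ on vertex values, such that:*

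*(i) under $\mu$, the $r$ edges of each block are independent with law $\tilde P$;*

*(ii) for every labeling of the left vertices by $\mathcal A$ and the right vertices by $\mathcal B$, the law of the labels on a uniform edge is within $\ell_1$ distance $\eta$ of $\mathcal S(P)$.*

*Proof.* We choose parameters $\Delta,J,\xi,n,M$, in this order.

*The graph.* Create $\lceil MP_X^n(x)\rceil$ left vertices carrying each string $x\in\mathcal X^n$, and likewise on the right. For large $M$, each side has at most $2M$ vertices. To draw an edge, sample $(x,y)\sim P^n$ and choose a uniform vertex carrying each string. Draw $\Delta M$ blocks of $r$ edges, all independently.

For a fixed labeling, the edge labels are i.i.d. with a simulable law. Put $q=|\mathcal A||\mathcal B|$. By Hoeffding's inequality, their empirical law differs from this law by more than $\eta/2$ with probability at most $2q\exp(-\Delta M\eta^2/2q^2)$. There are at most $q^{2M}$ labelings. Hence, for $\Delta$ large in terms of $q$ and $\eta$, no labeling deviates this much with probability at least $1/2$.

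Call a block *bad* in any of the following cases.

1. It meets at least $J$ other blocks. A given vertex lies on a random edge with probability at most $1/M$, so this has probability at most $2r^2\Delta/J$.
2. The empirical law of the $n$ columns of its $2r$ strings is more than $\xi$ from $P^r$ in $\ell_1$. The probability of this tends to $0$ as $n\to\infty$.
3. Two of its endpoints coincide, or it shares two vertices with another block. Any two endpoints of a random block take prescribed values with probability $O(M^{-2})$ when $n$ is fixed. So this has probability $O(1/M)$.

Choose $J$ large, then $\xi$ as specified below, then $n$ and $M$ large, so that a block is bad with probability at most $\eta/16$. With probability at least $3/4$, at most an $\eta/4$ fraction of the blocks are bad. Fix an outcome in which both good events occur. Delete the bad blocks, and then the isolated vertices. Each empirical law changes by at most $\eta/2$, which proves (ii). Color the remaining blocks with $J$ colors so that blocks of one color are disjoint.

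*The law.* For a left vertex $v$ carrying $x$, put $p_{v,j}=\kappa(\cdot\mid x_j)$. Use $\kappa'$ on the right. For a block $B$, define the signed measure
$$\epsilon_B=\tilde P^r-\frac1n\sum_{j=1}^n\bigotimes_{v\in B}p_{v,j}. \tag{11}$$
It has total mass zero, and $\|\epsilon_B\|_1\le\xi$. Its marginal $\epsilon_v$ at a vertex $v$ does not depend on which block containing $v$ is used. Put
$$p'_{v,j}=p_{v,j}+\epsilon_v,\qquad s_{B,j}=J\Big(\bigotimes_{v\in B}p_{v,j}+\epsilon_B\Big)-(J-1)\bigotimes_{v\in B}p'_{v,j}. \tag{12}$$
Take $\xi$ small enough, in terms of $J,r,\kappa,\kappa'$, that these are positive laws. The vertex marginals of $s_{B,j}$ are the $p'_{v,j}$.

To sample from $\mu$, choose $j$ and a color uniformly. Draw each block of that color from $s_{B,j}$ and each remaining vertex from $p'_{v,j}$, all independently. This law is positive.

Fix $B$ and $j$. If the color of $B$ is not chosen, then $B$ has law $\bigotimes_{v\in B}p'_{v,j}$, since no other block contains two of its vertices. Averaging over colors therefore gives $\bigotimes_{v\in B}p_{v,j}+\epsilon_B$. Averaging over $j$ gives $\tilde P^r$, which proves (i). □

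### Step 3: Passing to Positive Channels

Lemma 7 needs noisy versions of $X$ and $Y$. We construct a noisy sketch of $X$ after which $Y$ gives little further help in predicting a given function of $X$. The argument uses repeated conditioning, as in Raghavendra and Tan (2012). The *support graph* of $P$ joins $x$ to $y$ when $P(x,y)>0$.

**Lemma 8.** *Let $P$ be finite with connected support graph, and let $m\ge|\mathcal X|$. There are positive finite channels $\kappa_0,\kappa_1,\dots$ on $\mathcal X$ with the following property. Write $P_l(x,y,u)=P(x,y)\kappa_l(u\mid x)$. For any $(X,Y)\sim Q\ll P^d$, one can generate variables $U_0,U_1,\dots$ from $X$ and fresh randomness so that:*

*(i) the law $Q_l$ of $(X,Y,U_l)$ satisfies $D(Q_l\|P_l^d)\le(2m+1)^lD(Q\|P^d)$;*

*(ii) for every $f:\mathcal X^d\to[0,1]$, the numbers $e_l=E\big(E[f\mid U_l,Y]-E[f\mid U_l]\big)^2$ satisfy $\sum_le_l^{2m}\le1$.*

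*Proof.* Let $U_0$ be constant. Given $(X,U_l)$, set $X^{(0)}=X$ and draw, for $t=1,\dots,m$,
$$Y^{(t)}\sim Q_l(y\mid X^{(t-1)},U_l),\qquad X^{(t)}\sim Q_l(x\mid Y^{(t)},U_l). \tag{13}$$
Put $U_{l+1}=(U_l,X^{(m)})$. Applied to $P$, this construction defines $\kappa_l$. Applied to $P^d$, it gives $P_l^d$.

If $\kappa_l$ is positive, conditioning on $U_l$ leaves the support of $P$ unchanged. The walk (13) can then go from any letter to any letter in $m$ rounds. So $\kappa_{l+1}$ is positive.

The walk is stationary given $U_l$. In the chain rule, each of its $2m$ draws therefore contributes a conditional divergence of $Q_l$ from $P_l^d$. Each such term is at most $D(Q_l\|P_l^d)$, which proves (i).

Given $U_l$, let $K$ be the transition operator of one round, and put $\bar f=f-E[f\mid U_l]$. The operator $K$ is a conditional expectation followed by its adjoint, so it is positive semidefinite. We have $e_l=E\langle\bar f,K\bar f\rangle$. By reversibility,
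$$E[f\mid U_{l+1}]-E[f\mid U_l]=(K^m\bar f)(X^{(m)}).$$
This increment has second moment $E\langle\bar f,K^{2m}\bar f\rangle\ge e_l^{2m}$. The inequality is Jensen's, since the spectral measure of $\bar f$ has mass at most $1$. The increments are orthogonal and $f\in[0,1]$, which proves (ii). □

### Step 4: Completing the Transfer

*Proof of Theorem 4.* First let $P$ be finite and $R=P^d$. We prove (6) without the added $1$.

If the support graph is disconnected, both parties know the component of each sample. They then share unlimited randomness, and every finite law is simulable. In this case take $\omega,\omega'$ independent, and let $S$ be the law of $(f(Z),g(W))$.

Otherwise, put $\eta=\delta/5$ and $m=\max(|\mathcal X|,|\mathcal Y|)$. Choose integers $r\ge2/\eta$ and $L$ with $2|\mathcal A||\mathcal B|L^{-1/(4m)}\le\eta$. Pick $l,l'$ uniformly from $\{0,\dots,L-1\}$. All constructions below are conditional on $l,l'$, and unconditional expectations also average over them.

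*Sketches.* Let $(X,Y)\sim Q$. Generate $U=U_l$ from $X$ by Lemma 8. With independent randomness, generate $V=V_{l'}$ from $Y$ in the same way. Let $\tilde Q$ be the law of $(U,V)$, and let $\tilde P$ be the corresponding law built from $P$. The chain rule gives
$$D(\tilde Q\|\tilde P^d)\le2(2m+1)^LD(Q\|P^d). \tag{14}$$

Let $f_a,g_b$ be the indicators of $f(X)=a$ and $g(Y)=b$. Put $F_a=E[f_a\mid U]$ and $G_b=E[g_b\mid V]$. The Markov chain $U-X-Y-V$ gives
$$E[f_ag_b\mid U,V]-F_aG_b=E\big[g_b\,(E[f_a\mid U,Y]-F_a)\mid U,V\big]+F_a\,E\big[E[g_b\mid V,X]-G_b\mid U,V\big].$$
By Lemma 8(ii), each term on the right has mean absolute value at most $L^{-1/(4m)}$. Hence $\hat\varphi(U,V)=\sum_{a,b}\varphi(a,b)F_aG_b$ satisfies
$$E\,\big|E[\varphi(f(X),g(Y))\mid U,V]-\hat\varphi(U,V)\big|\le\eta. \tag{15}$$

*The coupling.* Take $H,\mu$ from Lemma 7 and $\Lambda$ from Theorem 6. Sample vertex values from $\Lambda$. Choose a uniform block and a uniform ordered pair $e\ne e'$ of its edges. Let $(U,V)$ and $(U',V')$ be the values on these edges. Given them, draw $\omega$ and $\omega'$ independently from the respective posterior laws of $(X,Y)$.

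Both $\omega$ and $\omega'$ have law $Q$. Under $\mu^d$, the values on $e$ and $e'$ are independent. Mutual information is the least divergence from a product law, so convexity and data processing give
$$I(\omega;\omega')\le\max_{l,l'}D(\Lambda\|\mu^d)\le C\,D(Q\|P^d).$$
The last step uses (9) and (14). Only $L^2$ graphs occur, and none depends on $d$ or $Q$.

*The random law.* Given the vertex values, label the vertices independently. Use the probabilities $F_a$ on the left and $G_b$ on the right, evaluated at the value of the vertex. Let $S_0$ be the empirical law of the edge labels. By Lemma 7(ii), there is $S\in\mathcal S(P)$ with $\|S-S_0\|_1\le\eta$. Since $E\,S_0(\varphi)=E\,\hat\varphi$, (15) gives the first bound in (7).

Let $\varphi_e$ be the value of $\varphi$ on the labels of $e$. Jensen's inequality over the blocks gives
$$E[S_0(\varphi)^2]\le E[\varphi_e\varphi_{e'}]+2/r=E[\hat\varphi(U,V)\hat\varphi(U',V')]+2/r.$$
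The equality holds because $e$ and $e'$ have four distinct endpoints. By (15), the last expectation is at most $E[\varphi(\omega)\varphi(\omega')]+2\eta$. Also $S(\varphi)^2\le S_0(\varphi)^2+2\eta$. This proves the second bound in (7).

*General $R$.* Adjoin an independent fair bit to each side of $P$, which does not change $\mathcal S(P)$. Now $R$ is a limit of laws $R'$ of deterministic pairs $(\Phi(X),\Psi(Y))$. Choose one with $D(Q\|R')\le D(Q\|R)+1/C$. Lift $Q$ to the law with density $(Q/R')(\Phi(x),\Psi(y))$ with respect to $P^d$. Its divergence from $P^d$ is $D(Q\|R')$. Apply the case already proved, and push the coupling forward by $(\Phi,\Psi)$.

*Gaussian $P$.* Fix $\rho'\in(\rho,1)$. A fine quantization of $G_{\rho'}$ is a finite source $P'$ whose standardized components have correlation $\rho''>\rho$. Take normalized sums of samples of $P'$ and multiply them by $\sqrt{\rho/\rho''}$. Add private normal noise of variance $1-\rho/\rho''$ on each side. By the central limit theorem, the densities converge pointwise to that of $G_\rho$, so the laws converge in total variation. Therefore
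$$\mathcal S(G_\rho)\subseteq\mathcal S(P')\subseteq\mathcal S(G_{\rho'}).$$
By the Hermite expansion, running the same maps on $G_\rho$ instead of $G_{\rho'}$ changes each output probability by at most $\sup_{j\ge1}(\rho'^j-\rho^j)$. This tends to $0$ as $\rho'\downarrow\rho$. Choose $\rho'$ so that each law in $\mathcal S(G_{\rho'})$ on $\mathcal A\times\mathcal B$ is within $\ell_1$ distance $\delta/4$ of $\mathcal S(G_\rho)$. Apply the finite case to $P'$ with accuracy $\delta/2$, and replace $S$ by such a nearby law. □

## Results

### Precision and Recall

*Proof of Theorem 1.* Let $\Gamma$ be the law of the code pair. In (a) and (b), take $R=\Gamma$. Assume that $p=\mathrm{recall}((\theta-\delta)k)$ is positive, and let $Q$ be $\Gamma$ conditioned on $d_H(Z,W)\le(\theta-\delta)k$. Then $E_Q\langle Z,W\rangle\ge(1-2\theta+2\delta)k$.

Apply Theorem 4 with binary outputs and accuracy $\delta^2/2$. Let $S_i$ be the random law associated with the $i$th bits. By (4) and the first bound in (7),
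$$\frac1k\sum_iE|S_i(a)|\ge2\delta-\delta^2/2\ge\delta.$$
By Cauchy–Schwarz and the second bound in (7), $E\langle Z,Z'\rangle\ge\delta^2k/2$. Hence $\langle Z,Z'\rangle\ge\delta^2k/4$ with probability at least $\delta^2/4$.

Under $\Gamma_Z\otimes\Gamma_Z$, the same event has probability $p_0=\mathrm{RR}((\frac12-\frac{\delta^2}8)k)$. Data processing gives
$$\frac{\delta^2}4\ln\frac1{p_0}-\ln2\le I(Z;Z')+2D(Q_Z\|\Gamma_Z)\le C\,D(Q\|R)+1+2\ln\frac1p. \tag{16}$$

If $R=\Gamma$, then $D(Q\|R)=\ln(1/p)$. So (16) gives $p\le2p_0^{\delta^2/(4C+8)}$, which proves (a).

For an efficient code, Hoeffding's inequality gives $p_0\le e^{-\delta^4k/32}$. For unbiased uncorrelated bits, $E\langle Z,Z^*\rangle^2=k$, so $p_0\le16/(\delta^4k)$. This proves (b).

In general, splitting $D(\Gamma\|R)$ over the conditioning event and its complement gives $p\,D(Q\|R)\le D(\Gamma\|R)+\ln2$. For uniform $Z$, (16) then yields $\delta^6k/128\le(C+4)(D(\Gamma\|R)+1)/p$. This proves (c). □

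*Proof of Theorem 2.* If $\alpha<1-h(\theta)$, choose $\delta>0$ with $\theta+2\delta<1/2$ and $\alpha<1-h(\theta+2\delta)$. Apply an unbiased bit of error at most $\theta+\delta$ to $k$ disjoint groups of features. At $\gamma=(\theta+2\delta)k$, recall tends to $1$, and $N\cdot\mathrm{RR}(\gamma)\le N2^{-(1-h(\theta+2\delta))k}\to0$.

Now let $\alpha>1-h(\theta)$. If $\theta=0$, the claim follows from $\mathrm{RR}\ge2^{-k}$. Otherwise choose $\delta\in(0,\theta)$ with $\alpha>1-h(\theta-\delta)$. For $\gamma\le(\theta-\delta)k$, recall is exponentially small by Theorem 1. For larger $\gamma$, $N\cdot\mathrm{RR}(\gamma)$ is exponentially large, so precision is exponentially small. □

### Communication

*Proof of Theorem 3.* The protocol has at most $2^b$ transcripts. For each transcript, let both parties compute their outputs as if it had occurred. This gives a simulable law, and $O$ is pointwise at most the sum of these laws. It thus suffices to show that every $R\in\mathcal S(P)$ satisfies
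$$p:=\sum_\omega\min\big(R(\omega),T^k(\omega)\big)\le2e^{-ck}.$$

Assume $p>0$ and put $Q=\min(R,T^k)/p$. Both $D(Q\|R)$ and $D(Q\|T^k)$ are at most $\ln(1/p)$. Let $T$ live on $\mathcal A\times\mathcal B$, at Euclidean distance $u>0$ from $\mathcal S(P)$. Apply Theorem 4 with accuracy at most $u^2/(2|\mathcal A||\mathcal B|)$. The law of $(\omega,\omega')$ has divergence $D_*\le(C+2)\ln(1/p)+1$ from $T^k\otimes T^k$.

For $s\in\mathcal A\times\mathcal B$, let $\varphi_s=\mathbf 1_{\{s\}}-T(s)$. Put $\psi_i=\sum_s\varphi_s(\omega_i)\varphi_s(\omega_i')$. Summing the second bound in (7) over $s$ gives
$$E\,\psi_i\ge E\|S_i-T\|_2^2-u^2/2\ge u^2/2. \tag{17}$$
Under $T^k\otimes T^k$, the $\psi_i$ are independent, centered and bounded by $2$ in absolute value. Hoeffding's lemma and the variational formula for $D$ give $\sum_iE\,\psi_i\le\sqrt{8kD_*}$. Hence $D_*\ge u^4k/32$, and the claim holds with $c=u^4/(32(C+2))$. □

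### Normally Distributed Data

Borell (1985) proved that, among sets $A,B\subseteq\mathbb R^d$ of given Gaussian measures, $G_\rho^d(A\times B)$ is largest for parallel half-spaces. Private coins can be drawn from unused coordinates. So $\theta(G_\rho)$ is the least error in predicting the sign of $X_1$ from $Y_1$, which is $\arccos(\rho)/\pi$.

In the model of Sohn, Kim, and Kim (2016), an item has law $N(0,\mathbf K)$, and a similar query adds independent noise of law $N(0,\mathbf K_s)$. Assume both matrices are positive definite. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\mathbf K^{-1/2}\mathbf K_s\mathbf K^{-1/2}$. UCA hashing diagonalizes both matrices and keeps the signs of the first $k$ coordinates.

**Corollary 9.** *Consider a sequence of such models with $d\ge k\to\infty$ and $\lambda_k\to\lambda\in(0,\infty)$. Suppose that $\sum_{\lambda_j<\lambda'}\ln(1+1/\lambda_j)=o(k)$ for each $\lambda'<\lambda$. Put $\theta=\arctan(\sqrt\lambda)/\pi$. For every $\delta>0$, the recall of UCA hashing at radius $(\theta+\delta)k$ tends to $1$, and the recall of every efficient code at radius $(\theta-\delta)k$ tends to $0$. The latter convergence is exponential if $\lambda_1\to\lambda$.*

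*Proof.* The diagonalized coordinates are independent, with correlations $(1+\lambda_j)^{-1/2}$. The UCA bits therefore flip independently with probabilities $\arctan(\sqrt{\lambda_j})/\pi\le\theta+o(1)$. This gives the first claim.

Choose $\lambda'\in(0,\lambda)$ so that $\rho=(1+\lambda')^{-1/2}$ satisfies $\theta(G_\rho)\ge\theta-\delta/2$. Make item and query independent in the coordinates with $\lambda_j<\lambda'$, keeping their marginals. The new model arises from $G_\rho^d$ by private noise and linear maps. The divergence of the true model from it is $\frac12\sum_{\lambda_j<\lambda'}\ln(1+1/\lambda_j)=o(k)$, so Theorem 1(c) applies. If $\lambda_1\to\lambda$, the two models eventually coincide, and Theorem 1(b) applies. □

Our general proof gives a very small constant $c$. At certain angles the graph can be replaced by a path, which gives a polynomial rate. The path comes from the single-bit argument of Kindler and O'Donnell (2012).

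**Theorem 10.** *Let $P=G_\rho$ with $\rho=\cos(\pi/2m)$ for an integer $m\ge2$, so that $\theta=1/(2m)$. There is $c_m>0$ such that every efficient code has $\mathrm{recall}((\theta-\delta)k)\le e^{-c_m\delta^3k}$ for all $\delta\in(0,\theta]$.*

*Proof.* We use two known inequalities. Write $\mathcal N=N(0,I_d)$.

- For $s\in(0,1)$, any laws $a,b$ on $\mathbb R^d$ have a coupling whose divergence from the standard normal pair of correlation $s-1$ is at most $(D(a\|\mathcal N)+D(b\|\mathcal N))/s$. This is reverse hypercontractivity (Borell 1982) in entropic form (Liu et al. 2018).
- For a standard normal pair $(X,X')$ of correlation $\tau$, we have $E[F(X)G(X')]\le\|F\|_2\|G\|_{1+\tau^2}$ (Nelson 1973).

Absorb private coins into unused coordinates. Let $Q$ be $G_\rho^d$ conditioned on retrieval, an event of probability $p>0$. Let $\mu$ be the law of the Gaussian sequence $X_0,\dots,X_m$ in which consecutive pairs have law $G_\rho^d$ and
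$$X_{j+1}-\rho X_j=-(1-s)(X_{j-1}-\rho X_j)+\text{independent normal noise}. \tag{18}$$
The correlation $\tau$ of $X_0$ and $X_m$ is a polynomial in $s$. At $s=0$ it equals $\cos(\pi/2)=0$. So $|\tau|\le B_ms$ for some $B_m\ge1$. Take $s=\delta/B_m$.

We build a law $\Lambda$ whose consecutive pairs alternate between $Q$ and its transpose. Start with $(X_0,X_1)\sim Q$. Given $X_j$, couple the required conditional laws of $X_{j-1}$ and $X_{j+1}$ by the first inequality, after subtracting $\rho X_j$ and rescaling. Draw $X_{j+1}$ from this coupling given $X_{j-1}$. Each step adds at most $(2/s)\ln(1/p)$ to the divergence, so $D(\Lambda\|\mu)\le(2m/s)\ln(1/p)$.

Let $Z_j=\Phi(X_j)$ for even $j$ and $Z_j=\Psi(X_j)$ for odd $j$. The triangle inequality for $d_H$ gives $E_\Lambda\langle Z_0,Z_m\rangle\ge2m\delta k$. Applying the second inequality to each value $w$ of $Z_m$ gives
$$E_\mu e^{\beta\langle Z_0,Z_m\rangle}\le e^{\beta^2k}\sum_w\mu(Z_m=w)^{1/(1+\tau^2)}\le e^{(\beta^2+\tau^2)k}.$$
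With $\beta=m\delta$, the variational formula yields $D(\Lambda\|\mu)\ge(m^2\delta^2-\tau^2)k\ge3\delta^2k$. Hence $\ln(1/p)\ge3\delta^3k/(2mB_m)$. □

## Discussion

### Comparison with Other Converse Methods

The number $1-h(\theta)$ is the identification capacity of a binary symmetric channel (Willems et al. 2003). That result assumes independent bit errors, whereas Theorem 2 allows any dependence that a hash function can create.

Theorem 1 does not follow from the single-bit bound alone. Let $X$ be uniform on $[0,1]$, and let $Y$ equal $X$ with probability $1/2$ and be an independent uniform variable otherwise. The maximal correlation is $1/2$, so $\theta=1/4$. Yet the first $k$ binary digits form an efficient code with recall at least $1/2$ at radius $0$. Some assumption on the source is therefore needed.

The standard obstructions to simulation that extend to many copies are maximal correlation and the hypercontractivity ribbon (Kamath and Anantharam 2016). Theorem 3 needs no such certificate. For example, take the source $G_\rho$, and let $T$ be a pair of fair bits with correlation in $(\frac2\pi\arcsin\rho,\rho]$. Neither obstruction applies, but $T^k$ requires $\Omega(k)$ bits.

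Two features of the last step of that proof have precedents. Navascués and Wolfe (2020) use two copies to measure distance from a nonconvex set. Zhong (2026) combines the common mass of two laws with a pairwise test to prove sampling lower bounds for polynomial sources.

### Uncorrelated Bits

Many hashing methods relax independence to uncorrelatedness. By Theorem 1(b), this does not lower the threshold. The polynomial decay in that case cannot be made exponential. The $k=2^t-1$ nonempty parities of $t$ Gaussian signs are unbiased and uncorrelated, and their recall at radius $0$ is $(1-\theta)^t$.

Such codes might still have a smaller retrieval rate. By the theorem of Motzkin and Straus (1965), there is always a binary code with minimum distance greater than $\gamma$ and at least $1/\mathrm{RR}(\gamma)$ words. Constant recall forces $\gamma\ge(\theta-o(1))k$. Thus any improvement on the exponent $1-h(\theta)$ of RR by unbiased uncorrelated bits would give binary codes above the asymptotic Gilbert–Varshamov rate.

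## Conclusion

We have shown that the best single bit determines the asymptotic precision-recall limit of all efficient codes, for every finite or Gaussian source. In the setting of Corollary 9, UCA hashing attains this limit, so neither the mean-distance objective nor the restriction to projections loses anything to first order. The same transfer principle shows that sublinear communication never makes many copies of a non-simulable law attainable. We have not determined the exact decay exponent below the threshold. We also leave open the Gaussian threshold when the first $k$ eigenvalues are widely spread. In that case our results place it between the error of the first UCA bit and the average error of the first $k$.

## References

Bogdanov, A., and Mossel, E. 2011. On extracting common random bits from correlated sources. *IEEE Transactions on Information Theory* 57(10).

Borell, C. 1982. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180.

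Borell, C. 1985. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 70.

Feige, U., and Schechtman, G. 2002. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms* 20(3).

Ghazi, B.; Kamath, P.; and Sudan, M. 2016. Decidability of non-interactive simulation of joint distributions. In *FOCS*.

Guruswami, V., and Radhakrishnan, J. 2016. Tight bounds for communication-assisted agreement distillation. In *CCC*.

Hązła, J.; Holenstein, T.; and Rao, A. 2016. Forbidden subgraph bounds for parallel repetition and the density Hales–Jewett theorem. arXiv preprint.

Kamath, S., and Anantharam, V. 2016. On non-interactive simulation of joint distributions. *IEEE Transactions on Information Theory* 62(6).

Kindler, G., and O'Donnell, R. 2012. Gaussian noise sensitivity and Fourier tails. In *CCC*.

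Liu, J.; Courtade, T. A.; Cuff, P.; and Verdú, S. 2018. A forward-reverse Brascamp–Lieb inequality: Entropic duality and Gaussian optimality. *Entropy* 20(6).

Mossel, E.; Oleszkiewicz, K.; and Sen, A. 2013. On reverse hypercontractivity. *Geometric and Functional Analysis* 23.

Motzkin, T. S., and Straus, E. G. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17.

Navascués, M., and Wolfe, E. 2020. The inflation technique completely solves the causal compatibility problem. *Journal of Causal Inference* 8.

Nelson, E. 1973. The free Markoff field. *Journal of Functional Analysis* 12.

O'Donnell, R.; Wu, Y.; and Zhou, Y. 2014. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Transactions on Computation Theory* 6(1).

Raghavendra, P., and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.

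Sohn, S.; Kim, H.; and Kim, J. 2016. Supervised hashing via uncorrelated component analysis. In *AAAI*.

Szegedy, B. 2014. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738.

Wang, H. 2026. Polynomial sample complexity of noninteractive simulation over finite alphabets. arXiv:2611.11974.

Weiss, Y.; Torralba, A.; and Fergus, R. 2008. Spectral hashing. In *NIPS*.

Willems, F.; Kalker, T.; Goseling, J.; and Linnartz, J.-P. 2003. On the capacity of a biometrical identification system. In *ISIT*.

Witsenhausen, H. S. 1975. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28(1).

Zhong, Y. 2026. Exponential sampling lower bounds for polynomial sources. arXiv:2609.06371.
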